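# Linear Convergence of Variance-Reduced Methods at the Optimal Rates without Knowledge of the Problem Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods minimize a sum of $n$ smooth functions at optimal linear rates, provided that they are tuned to the constants of the problem. Their adaptive variants avoid this tuning, but the known guarantees are sublinear or lose further factors. We prove that the tuned rates are attainable without knowing the smoothness or growth constants. The loss is an absolute constant factor and an additive overhead that does not depend on the accuracy. Under the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$, we obtain $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ oracle calls. For a convex sum this improves to $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$, and for convex components to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$. The accelerated rates rest on a proximal step that is both computed and verified in $O(n)$ calls, with no logarithmic factor. We also obtain the optimal rate for general non-convex sums, and we show that both non-convex rates are attainable from gradients alone.

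## 1 Introduction

We study the minimization of a finite sum of differentiable, possibly non-convex functions,

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

Empirical risk minimization has this form. One *oracle call* returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point. For $n=1$, backtracking removes the need to know the smoothness constant at almost no cost. For large $n$, testing a single stochastic step costs as much as taking $n$ such steps. Running a tuned method on a grid of guesses multiplies the cost by the size of the grid. We ask whether the optimal complexities can be retained when the constants are unknown.

Let $x_0$ be the initial point, $f_*=\inf f$ and $\Delta=f(x_0)-f_*$. We write $\mathbb E_i$ for the average over $i$, and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. All sampled indices are uniform and independent. Each theorem uses some of the following assumptions.

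**Assumption 1.** The infimum $f_*$ is finite, $\nabla f$ is $L$-Lipschitz, and for all $x,y$,

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)-\nabla f(x)+\nabla f(y)\|^2\le\delta^2\|x-y\|^2 .$$

**Assumption 2.** There is $\mu>0$ such that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$ for all $x$ (the PL inequality).

**Assumption 3.** The function $f$ is convex, and its set $X_*$ of minimizers is non-empty.

The usual mean-square smoothness condition, $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\bar L^2\|x-y\|^2$, gives $L,\delta\le\bar L$. Strong convexity implies Assumptions 2 and 3.

We first review the tuned methods. The first row of the table concerns $\|\nabla f\|\le\epsilon$, and the others concern $f-f_*\le\epsilon$.

| Class | Oracle calls | Tuned method | Lower bound |
|---|---|---|---|
| Non-convex | $n+\sqrt n\bar L\Delta/\epsilon^2$ | SPIDER [13], PAGE [22] | [13, 22] |
| PL | $(n+\sqrt n\bar L/\mu)\log(\Delta/\epsilon)$ | PAGE [22] | [5] |
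| Strongly convex $f$ | $(n+n^{3/4}\sqrt{\bar L/\mu})\log(\Delta/\epsilon)$ | Katyusha X [3] | [31] |
| Strongly convex $f$, convex $L_{\max}$-smooth $f_i$ | $(n+\sqrt{nL_{\max}/\mu})\log(\Delta/\epsilon)$ | Katyusha [2] | [28] |

The lower bounds, some of which are stated for linear-span methods, match whenever the second summand dominates $n$. All these methods need the smoothness constant, and the accelerated ones also need $\mu$.

Next, we review the adaptive methods. AdaSVRG [12], AdaLVR [6], AdaVRAG [24] and the universal methods of [27] combine variance reduction with AdaGrad stepsizes. Their guarantees are sublinear and assume a convex problem on a bounded domain. For non-convex sums, AdaSpider [18] needs $\tilde O(n+\sqrt n/\epsilon^2)$ gradients, and [16] removes the logarithm. In both, the coefficient of $\sqrt n/\epsilon^2$ depends on the problem constants less favorably than $\bar L\Delta$. The methods of [14, 20] adapt to $\mu$ but need the smoothness constant. So does the safeguard of the recent Barzilai–Borwein method of [17].

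Among accelerated schemes, Catalyst [23] and its adaptive version [15] lose a logarithmic factor in their inner loop. RECAPP [7] removes this factor, but it needs the smoothness constant, and its error criterion is an expectation that the algorithm cannot observe. For $n=1$, accelerated rates without either constant are known [4, 19]. To our knowledge, none of the three linear rates in the table has been obtained without knowledge of the constants.

Our methods keep a non-decreasing inverse stepsize $\ell$, starting from any $\ell_0>0$. The period during which $\ell$ is constant is called a *level*. The first two methods proceed by *trials* of $O(n)$ calls. A deterministic test accepts or rejects each trial, and an accepted trial makes progress whatever the value of $\ell$. A rejection may be due to chance, so doubling $\ell$ after every rejection could drive it to infinity. Instead, we use the following rule.

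> **Level rule.** Double $\ell$ as soon as the rejected trials of the current level outnumber its accepted trials.

We prove that $\ell_\infty=\sup\ell$ is finite, and then argue as for a fixed stepsize. This order of argument, with a case split on whether a threshold is crossed, is used for AdaGrad under the PL inequality in [9, 29]. Random-walk arguments for stepsizes appear in [8].

The bounds are stated in terms of

$$\Lambda=\max\{\ell_0,\;L+\sqrt n\,\delta\},\qquad \Lambda_c=\max\{\ell_0,\;\min\{L+\sqrt n\,\delta,\;L_{\max}\}\},$$

where $L_{\max}=\infty$ unless every $f_i$ is convex and $L_{\max}$-smooth. Any non-zero quotient $\|\nabla f(x)-\nabla f(y)\|/\|x-y\|$ supplies an $\ell_0\le L$. With this choice, $\Lambda\le2\sqrt n\bar L$ and $\Lambda_c\le\min\{\Lambda,L_{\max}\}$.

Our contributions are the following.

- Theorem 1 attains the first two rows of the table with a single method. Its only inputs are $x_0$ and $\ell_0$, and its overhead is additive and logarithmic.
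- Theorem 2, our main result, does the same for the last two rows. The method is not told whether the components are convex. The main new ingredient is the gradient bound (10), which gives a verifiable proximal step in $O(n)$ calls.
- Theorem 3 attains both non-convex rates without function values, which is the oracle used by AdaSpider. Its overhead is larger but still independent of $\epsilon$.

These results concern new methods, and we make no claim about unmodified AdaSVRG or AdaSpider. Theorem 2 uses function values and uniform sampling, so it involves $L_{\max}$ and not the average of the component constants. We have not optimized the numerical constants.

## 2 Linear convergence under the PL inequality

The method keeps a current point $x$ and a record point $\hat x$, both initially $x_0$. Let $G=\|\nabla f(\hat x)\|$ and $g=G/4$. The method halts if $G=0$.

A trial takes the normalized steps of SPIDER [13], using the SARAH estimator [26]. Starting from $y_0=x$ and $v_0=\nabla f(x)$, it computes

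$$y_{t+1}=y_t-\frac g\ell\frac{v_t}{\|v_t\|},\qquad v_{t+1}=v_t+\nabla f_{i_t}(y_{t+1})-\nabla f_{i_t}(y_t).\tag{1}$$

It stops at the first index $\tau$ with $\tau=n$ or $\|v_\tau\|\le g$, and evaluates $f$ and $\nabla f$ at $y_\tau$. The trial is accepted if

$$\text{(a)}\ \ \|\nabla f(y_\tau)\|\le\frac G2\qquad\text{or}\qquad\text{(b)}\ \ f(y_\tau)\le f(x)-\frac{nG^2}{32\ell}.$$

On acceptance, $x$ becomes whichever of $x$ and $y_\tau$ has the smaller value. If (a) holds, $\hat x$ becomes $y_\tau$. Thus $f(x)\le f(\hat x)$ at all times. The parameter $\ell$ follows the level rule.

**Theorem 1.** *Let Assumption 1 hold, and let $W=n\log(2n\Lambda/\ell_0)$.*

*(i) The expected number of oracle calls until $\|\nabla f(\hat x)\|\le\epsilon$ is $O(\Lambda\Delta/\epsilon^2+W)$.*

*(ii) If Assumption 2 also holds and $\epsilon\le\Delta/2$, the expected number of calls until $f(x)-f_*\le\epsilon$ is*

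$$O\Big(\Big(n+\frac\Lambda\mu\Big)\log\frac\Delta\epsilon+W\Big).$$

Here and below, $O(\cdot)$ hides absolute constants only.

*Proof.* **Step 1: acceptance.** We show that a trial with $\ell\ge\ell_*:=9\Lambda$ is accepted with probability at least $4/5$, conditionally on the past.

The error $e_t=v_t-\nabla f(y_t)$, stopped at $\tau$, is a martingale starting at zero. By Assumption 1, each increment has conditional second moment at most $\delta^2g^2/\ell^2$. Hence

$$\mathbb E\|e_{t\wedge\tau}\|^2\le n\delta^2g^2/\ell^2,\qquad 0\le t\le n.\tag{2}$$

By Doob's inequality, $\max_{t\le\tau}\|e_t\|\le g/4$ except with probability $16n\delta^2/\ell^2\le16/81<1/5$. Consider this event. If $\tau<n$, then $\|\nabla f(y_\tau)\|\le5g/4$, and (a) holds. If $\tau=n$, every step satisfies

$$f(y_{t+1})-f(y_t)\le-\frac g\ell(\|v_t\|-\|e_t\|)+\frac{Lg^2}{2\ell^2}\le-\frac{g^2}{2\ell},$$

and summing gives (b).

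**Step 2: boundedness of $\ell$.** This step uses only the level rule, the inequality $\ell_*\ge\ell_0$, and the conclusion of Step 1. Let $\ell'$ be the smallest number $2^j\ell_0$ that is at least $\ell_*$, so that $\ell'<2\ell_*$.

**Case-I:** $\ell$ never reaches $\ell'$. Then $\ell_\infty<\ell'$.

**Case-II:** $\ell$ reaches $\ell'$. Within a level with $\ell\ge\ell'$, let $V$ be the number of rejections minus the number of acceptances. Since $\frac15\cdot4+\frac45\cdot\frac14=1$, the process $4^V$ is a non-negative supermartingale starting at one. The level ends only if this process reaches four, which has conditional probability at most $1/4$.

The two cases give $\Pr(\ell_\infty\ge2^s\ell')\le4^{-s}$ for all integers $s\ge0$. Therefore

$$\mathbb E\,\ell_\infty\le\ell'\Big(1+\sum_{s\ge1}2^s4^{-s}\Big)\le4\ell_*.\tag{3}$$

Each completed level has exactly one more rejection than acceptances. So, at all times,

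$$\#\text{trials}\le2\,\#\text{accepted trials}+\log_2(\ell_\infty/\ell_0).\tag{4}$$

**Step 3: counting.** Let $G_0=\|\nabla f(x_0)\|$. Smoothness gives $G_0^2\le2L\Delta$.

For (i), we may assume $G_0>\epsilon$. While $G>\epsilon$, at most $1+\log_2(G_0/\epsilon)$ trials satisfy (a), and at most $32\ell_\infty\Delta/(n\epsilon^2)$ satisfy (b).

For (ii), Assumption 2 gives $G^2\ge2\mu(f(\hat x)-f_*)\ge2\mu(f(x)-f_*)$. A trial satisfying (b) therefore multiplies $f(x)-f_*$ by at most $\exp(-n\mu/(16\ell_\infty))$. While $f(x)-f_*>\epsilon$, there are at most $1+\frac{16\ell_\infty}{n\mu}\log\frac\Delta\epsilon$ such trials. During this time $G^2>2\mu\epsilon$, so at most $1+\frac12\log_2\frac{L\Delta}{\mu\epsilon}$ trials satisfy (a).

Each trial costs $O(n)$ calls. We apply (4) and take expectations, using (3) and Jensen's inequality. Finally, we use $n\log a\le n\log n+a$, with $a=2L\Delta/\epsilon^2$ for (i) and $a=L/\mu$ for (ii). ∎

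Since $\Lambda\le2\sqrt n\bar L$ when $\ell_0\le L$, Theorem 1 gives the first two rows of the table.

## 3 Accelerated linear convergence for convex sums

Set $m=\max\{n,6000\}$ and $\lambda=3000\ell/m$. Then

$$\frac{\ell}{2n}\le\lambda\le\min\Big\{\frac\ell2,\frac{3000\ell}n\Big\}.\tag{5}$$

A trial receives two points $y$ and $w$, and approximately minimizes $F(p)=f(p)+\frac\lambda2\|p-y\|^2$. Given an *anchor* $a$, it uses the unbiased estimates of $\nabla F$ given by

$$h_i(p)=\nabla f_i(p)-\nabla f_i(a)+\nabla f(a)+\lambda(p-y).$$

The trial first runs averaged stochastic gradient descent from $p_0=y$:

$$p_{t+1}=p_t-\frac1{4\ell}h_{j_t}(p_t),\qquad q_0=\frac1m\sum_{t=0}^{m-1}p_t.\tag{6}$$

Then, with $u_0=0$ and $\gamma=1/(16\ell m)$, it computes for $t=1,\dots,m$

$$q_t=q_{t-1}-\gamma u_{t-1},\qquad u_t=u_{t-1}+t\,h_{i_t}(q_t)-(t-1)\,h_{i_t}(q_{t-1}).\tag{7}$$

The vector $u_t/t$ is the estimator of ROOT-SGD [21], a form of STORM [11]. Here it is used with a stepsize $\gamma t$ that grows linearly.

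The trial runs (6)–(7) twice, once with $a=y$ and once with $a=w$. It is accepted if one of the two outputs $q=q_m$ satisfies

$$2\langle\nabla f(q),q-y\rangle+\frac1\lambda\|\nabla f(q)\|^2\le D_f(w,q),\tag{8}$$

and it then returns that output. A trial costs $O(n)$ calls. The test is the relative error condition of Monteiro and Svaiter [25], relaxed by a Bregman term. A similar relaxation is used in expectation in [7].

A *stage* of length $K$ starts from the current point $x$, with $w_0=z_0=x$. For $k=0,\dots,K-1$, it sets

$$\theta_k=\frac2{k+4},\qquad y_k=(1-\theta_k)w_k+\theta_kz_k,$$

and repeats the trial with input $(y_k,w_k)$ until it is accepted. The returned point is $w_{k+1}$, and

$$z_{k+1}=z_k-\frac{k+3}{2\lambda}\nabla f(w_{k+1}).$$

At the end of the stage, $x$ becomes $w_K$. The *progress* of the stage is $f(w_0)-f(w_K)$.

Initially $x=x_0$. Each level starts with $K=1$. If two consecutive stages of a level have the same length, and the second makes more than half the progress of the first, then $K$ is doubled. Restart rules based on successive decreases appear in [1, 4]. The parameter $\ell$ follows the level rule, and the unfinished stage is discarded when a level ends.

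**Theorem 2.** *Let Assumptions 1 and 3 hold, let $\epsilon\le\Delta/2$, and let $W_c=n\log(2\Lambda_c/\ell_0)$. Let $N$ be the number of oracle calls until $f(x)-f_*\le\epsilon$.*

*(i) If Assumption 2 holds, then*

$$\mathbb E N=O\Big(\Big(n+\sqrt{\frac{n\Lambda_c}\mu}\Big)\log\frac\Delta\epsilon+W_c\Big).$$

*(ii) If every point with $f\le f(x_0)$ is within distance $R$ of $X_*$, then*

$$\mathbb E N=O\Big(n\log\frac\Delta\epsilon+\sqrt{\frac{n\Lambda_cR^2}\epsilon}+W_c\Big).$$

*Proof.* **Step 1: the gradient at the output.** Condition on the past and fix an anchor. Let $y_*$ minimize $F$, and set $\phi(p)=F(p)-F(y_*)$ and $\sigma^2=\mathbb E_i\|h_i(y_*)\|^2$. Suppose that

$$\mathbb E_i\|h_i(p)-h_i(p')\|^2\le2\ell D_F(p,p')\qquad\text{for all }p,p'.\tag{9}$$

We claim that

$$\mathbb E\|\nabla F(q_m)\|^2\le\frac{512\,\ell^2\|y-y_*\|^2}{m^2}+\frac{96\,\sigma^2}m.\tag{10}$$

Taking $p'=y_*$ in (9), and separately averaging (9) over the two orders of its arguments, we get

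$$\mathbb E_i\|h_i(p)\|^2\le2\sigma^2+4\ell\phi(p),\tag{11}$$

$$\mathbb E_i\|h_i(p)-h_i(p')\|^2\le\ell\langle\nabla F(p)-\nabla F(p'),p-p'\rangle.\tag{12}$$

Consider (6), and let $\eta=1/(4\ell)$. Convexity and (11) give

$$\mathbb E\|p_{t+1}-y_*\|^2\le\mathbb E\|p_t-y_*\|^2-\eta\,\mathbb E\phi(p_t)+2\eta^2\sigma^2.$$

Summing over $t$ and using Jensen's inequality,

$$\mathbb E\phi(q_0)\le\frac{4\ell\|y-y_*\|^2}m+\frac{\sigma^2}{2\ell}.\tag{13}$$

Now consider (7). Define

$$d_t=h_{i_t}(q_t)-h_{i_t}(q_{t-1}),\qquad \xi_t=u_t-u_{t-1}=h_{i_t}(q_t)+(t-1)d_t,\qquad M_t=u_t-t\nabla F(q_t).$$

Let $\mathbb E_t$ denote expectation over $i_t$ alone. Both $q_t$ and $q_{t-1}$ are determined before $i_t$ is drawn. Hence $M_t-M_{t-1}=\xi_t-\mathbb E_t\xi_t$, and

$$\mathbb E_t\|M_t\|^2\le\|M_{t-1}\|^2+\mathbb E_t\|\xi_t\|^2.$$

Since $u_{t-1}=(q_{t-1}-q_t)/\gamma$, convexity and (12) give

$$\langle u_{t-1},\nabla F(q_t)\rangle\le\frac{\phi(q_{t-1})-\phi(q_t)}\gamma,\qquad \langle u_{t-1},\mathbb E_td_t\rangle\le-\frac{\mathbb E_t\|d_t\|^2}{\gamma\ell}=-16m\,\mathbb E_t\|d_t\|^2.$$

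Define the energy

$$\mathcal E_t=\mathbb E\Big[\|u_t\|^2+\|M_t\|^2+\frac2\gamma\phi(q_t)\Big].$$

It is finite because there are finitely many index sequences. Expanding $\|u_{t-1}+\xi_t\|^2$ and using the last three inequalities, we obtain

$$\begin{aligned}\mathcal E_t-\mathcal E_{t-1}&\le2\,\mathbb E\|\xi_t\|^2-32m(t-1)\,\mathbb E\|d_t\|^2\\&\le4\,\mathbb E\|h_{i_t}(q_t)\|^2\\&\le8\sigma^2+16\ell\,\mathbb E\phi(q_t)\;\le\;8\sigma^2+\frac{\mathcal E_t}{2m}.\end{aligned}$$

The second line uses $\|\xi_t\|^2\le2\|h_{i_t}(q_t)\|^2+2(t-1)^2\|d_t\|^2$ and $t\le m$. Summing gives $\max_t\mathcal E_t\le\mathcal E_0+8m\sigma^2+\frac12\max_t\mathcal E_t$. Since $\mathcal E_0=32\ell m\,\mathbb E\phi(q_0)$ and $m\nabla F(q_m)=u_m-M_m$,

$$\mathbb E\|\nabla F(q_m)\|^2\le\frac{2\mathcal E_m}{m^2}\le\frac{128\ell\,\mathbb E\phi(q_0)+32\sigma^2}m.$$

Substituting (13) proves (10).

**Step 2: acceptance.** We show that a trial with $\ell\ge\ell_*:=2\Lambda_c$ is accepted with conditional probability at least $4/5$. For an output $q$, define

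$$r=\frac{\|\nabla F(q)\|^2}\lambda,\qquad Q=\lambda\|q-y\|^2+D_f(w,q),\qquad B=\lambda\|y-y_*\|^2+\frac{\sigma^2}\ell.$$

Expanding $\nabla F(q)=\nabla f(q)+\lambda(q-y)$ shows that (8) is equivalent to $r\le Q$. Since $F$ is $\lambda$-strongly convex, $\phi(q)\le r/2$ and $\lambda\|q-y_*\|^2\le r$. In particular,

$$\lambda\|y-y_*\|^2\le2\lambda\|q-y\|^2+2r.\tag{14}$$

We verify that, for one of the two anchors, (9) holds and $B\le3(Q+r)$ for every output. At least one of the following cases applies.

**Case-I:** $\ell\ge2(L+\sqrt n\delta)$. Take $a=y$. By (5), $\delta^2/\lambda\le2n\delta^2/\ell\le\sqrt n\delta$. Splitting the second moment into squared mean and variance,

$$\begin{aligned}\mathbb E_i\|h_i(p)-h_i(p')\|^2&\le\|\nabla F(p)-\nabla F(p')\|^2+\delta^2\|p-p'\|^2\\&\le2\Big(L+\lambda+\frac{\delta^2}\lambda\Big)D_F(p,p').\end{aligned}$$

The bracket is at most $\ell$, so (9) holds. Also $\sigma^2\le\delta^2\|y-y_*\|^2\le\frac12\ell\lambda\|y-y_*\|^2$. Thus $B\le\frac32\lambda\|y-y_*\|^2\le3(Q+r)$ by (14).

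**Case-II:** $\ell\ge2L_{\max}$. Take $a=w$. Each $h_i$ is the gradient of a convex function with smoothness constant $L_{\max}+\lambda\le\ell$, so (9) holds. Likewise, $\mathbb E_i\|\nabla f_i(p)-\nabla f_i(p')\|^2\le\ell D_f(p,p')$ for all $p,p'$. The number $\sigma^2$ is the variance of $\nabla f_i(y_*)-\nabla f_i(w)$. Inserting $\nabla f_i(q)$ gives

$$\sigma^2\le2\ell D_f(w,q)+2\ell D_f(q,y_*)\le2\ell D_f(w,q)+\ell r,$$

where we used $D_f(q,y_*)\le D_F(q,y_*)=\phi(q)$. With (14), again $B\le3(Q+r)$.

In either case, (10) and $m\lambda=3000\ell$ give $\mathbb Er\le0.032B$. The number $B$ does not depend on the indices drawn in the trial. By Markov's inequality, with probability at least $4/5$,

$$r\le0.16B\le0.48(Q+r),$$

which implies $r\le Q$. Consequently, (3) and (4) hold with $\ell_*=2\Lambda_c$.

**Step 3: one stage.** This step uses only convexity and (8), so it is valid at every level. Fix any point $v$, and let $g_k=\nabla f(w_{k+1})$. We have

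$$f(w_{k+1})=f(w_k)+\langle g_k,w_{k+1}-w_k\rangle-D_f(w_k,w_{k+1}),$$

$$f(w_{k+1})\le f(v)+\langle g_k,w_{k+1}-v\rangle.$$

Combine these with weights $1-\theta_k\ge1/2$ and $\theta_k$. The inner products add up to $\langle g_k,w_{k+1}-y_k\rangle+\theta_k\langle g_k,z_k-v\rangle$. By (8),

$$f(w_{k+1})-f(v)\le(1-\theta_k)(f(w_k)-f(v))+\theta_k\langle g_k,z_k-v\rangle-\frac{\|g_k\|^2}{2\lambda}.$$

Let $A_k=(k+2)(k+3)$. Then $A_{k+1}(1-\theta_k)=A_k$, $A_{k+1}\theta_k=2(k+3)$ and $A_{k+1}\ge(k+3)^2$. Multiplying by $A_{k+1}$ shows that $A_k(f(w_k)-f(v))+2\lambda\|z_k-v\|^2$ is non-increasing in $k$. Therefore

$$A_K(f(w_K)-f(v))\le6(f(w_0)-f(v))+2\lambda\|w_0-v\|^2.\tag{15}$$

Taking $v=w_0$ shows that a stage never increases $f(x)$.

For $0<e<\Delta$, define

$$\mu(e)=\inf\Big\{\frac{2(f(p)-f_*)}{\operatorname{dist}(p,X_*)^2}:\ e<f(p)-f_*\le\Delta\Big\}.$$

This function is non-decreasing. The PL inequality implies the quadratic growth bound $f-f_*\ge\frac\mu2\operatorname{dist}(\cdot,X_*)^2$ [30], so $\mu(e)\ge\mu$ in (i). In (ii), $\mu(e)\ge2e/R^2$.

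Let $\rho=1+\sqrt{\lambda/\mu(e)}$. Consider a completed stage that starts with gap $E=f(w_0)-f_*>e$ and ends with gap $E'$. Let $x_*$ be the minimizer nearest to $w_0$, and take $v=w_0+s(x_*-w_0)$ in (15), where $s\in[0,1]$. Convexity gives

$$\frac{E'}E\le1-\Big(1-\frac6{A_K}\Big)s+\frac{4\lambda s^2}{\mu(e)A_K}.$$

Note that $A_K\ge\max\{12,K^2\}$. The choices $s=1$ and $s=K^2/(100\rho^2)$ give, respectively,

$$E'\le\frac E4\quad\text{if }K\ge5\rho,\qquad\qquad E-E'\ge\frac{K^2E}{400\rho^2}\quad\text{if }K\le10\rho.\tag{16}$$

**Step 4: counting.** Fix a level and a number $e$. Suppose that two consecutive stages of length $K\ge5\rho$ start with gap above $e$. By (16), the second makes at most one third of the progress of the first, so $K$ is not doubled. Hence $K<10\rho$ as long as the gap exceeds $e$.

Now consider the stages of this level that start with gap in the *window* $(e,2e]$. Suppose that $b\ge2$ of them have length $K$. They are consecutive, and the first $b-1$ are completed without causing a doubling. The progress of the first is at most $2e$, so the progress of stage number $b-1$ is at most $2e\cdot2^{-(b-2)}$. By (16), it is at least $K^2e/(400\rho^2)$. Thus $b\le2+\log_2(800\rho^2/K^2)$. The number of accepted trials in this level and window is therefore at most

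$$\sum_{K=2^j<10\rho}K\Big(2+\log_2\frac{800\rho^2}{K^2}\Big)=O(\rho).\tag{17}$$

Use the windows with $e=2^j\epsilon$, where $0\le j<J=\lceil\log_2(\Delta/\epsilon)\rceil$. Levels only increase and gaps only decrease. So each visited pair (level, window) is the last pair of its window or the last pair of its level.

For pairs of the first kind, we use $\lambda\le3000\ell_\infty/n$ in (17). For pairs of the second kind, we use $\mu(e)\ge\mu(\epsilon)$ and sum the geometric series in $\sqrt\lambda$. Together with (4), this gives

$$N=O\Big(nJ+\sum_{j=0}^{J-1}\sqrt{\frac{n\ell_\infty}{\mu(2^j\epsilon)}}+n\log\frac{2\ell_\infty}{\ell_0}\Big).$$

By (3), $\mathbb E\ell_\infty\le8\Lambda_c$. Jensen's inequality and the two lower bounds on $\mu(e)$ prove (i) and (ii). ∎

When $\ell_0\le L$, we have $\Lambda_c\le\min\{2\sqrt n\bar L,L_{\max}\}$. Theorem 2 then gives the last two rows of the table simultaneously, with convexity and the PL inequality in place of strong convexity.

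**Remark 1 (initialization).** Under Assumption 2, one line search gives a suitable $\ell_0$. Doubling or halving from one, find $\alpha$ such that

$$f(x_0-\alpha\nabla f(x_0))\le f(x_0)-\tfrac\alpha2\|\nabla f(x_0)\|^2$$

holds for $\alpha$ and fails for $2\alpha$. The failure gives $2\alpha>1/L$, and the success gives $\alpha\le1/\mu$. Hence $\ell_0=1/(2\alpha)$ lies in $[\mu/2,L]$. The search costs $O(n(1+|\log\alpha|))$ calls. Up to a constant multiple of the leading terms, $W$ and $W_c$ in the linear rates are then $O(n\log2n)$.

**Remark 2 (high probability).** Suppose that a level ends only when its rejections exceed its acceptances by $s$. The same supermartingale gives $\ell_\infty<2\ell_*$ with probability at least $1-4^{-s}$. On this event, the bounds of Theorems 1 and 2 hold for all $\epsilon$ at once, with $W$ and $W_c$ multiplied by $s$.

## 4 Linear convergence without function values

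Without function values, test (b) is unavailable. We replace it by an evaluation of the gradient at a random point of the path. This way of estimating a difference of values is also used in non-smooth optimization [10].

The method keeps $x$, $\hat x$, $G$ and $g=G/4$ as in Section 2. An *epoch* runs (1) from $x$. It then draws $t$ uniformly from $\{0,\dots,n-1\}$ and $U$ uniformly from $[0,1]$, and computes the score

$$Z=\frac{\|\nabla f(y_\tau)-v_\tau\|+\mathbf 1_{\{t<\tau\}}\|\nabla f(y_t+U(y_{t+1}-y_t))-v_t\|}{g}.$$

The epoch ends with three updates.

1. Set $x=y_\tau$. If $\|\nabla f(y_\tau)\|\le G/2$, also set $\hat x=y_\tau$. We call this event a *halving*.
2. If the average score of the current level exceeds $1/2$, double $\ell$. This replaces the level rule.
3. After a halving or a doubling, reset $x$ to a *base point*, specified below.

Each epoch uses $O(n)$ component gradients and no function values.

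**Theorem 3.** *Let Assumption 1 hold, and let $\epsilon\le G_0/2$, where $G_0=\|\nabla f(x_0)\|$. Let $N$ be the number of component gradients used until $\|\nabla f(\hat x)\|\le\epsilon$.*

*(i) With base point $x_0$,*

$$\mathbb EN=O\Big(\frac{\Lambda\Delta}{\epsilon^2}+n\log2n+\frac{n\Lambda^2}{\ell_0^2}\Big).$$

*(ii) With base point $\hat x$, and under Assumption 2,*

$$\mathbb EN=O\Big(\Big(n+\frac\Lambda\mu\Big)\log\frac{G_0}\epsilon+\frac{n\Lambda^2}{\ell_0^2}\Big).$$

*Proof.* **Step 1: boundedness of $\ell$.** The second norm in $Z$ is at most $\|e_t\|+Lg/\ell$. By (2) and Minkowski's inequality,

$$\mathbb E[Z^2\mid\text{past}]\le(2\Lambda/\ell)^2.\tag{18}$$

Consider a level with $\ell\ge\ell_*:=22\Lambda$. Its scores have conditional mean and standard deviation at most $1/11$. If the level ends after $j$ epochs, the martingale of centered scores exceeds $j/4$ at time $j$.

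The Hájek–Rényi–Chow inequality states that a martingale $X_j$ with $X_0=0$ and increment variances at most $a^2$ satisfies $\Pr(\exists j\ge1:|X_j|\ge cj)\le(a/c)^2\sum_jj^{-2}$. So the level ends with conditional probability at most $\frac{16}{121}\cdot\frac{\pi^2}6<\frac14$. As in (3), $\mathbb E\ell_\infty\le88\Lambda$.

**Step 2: one epoch.** Define the normalized progress $S=\ell(f(y_0)-f(y_\tau))/(ng^2)$, which the method does not observe. For $t<\tau$, integration along the step gives

$$f(y_t)-f(y_{t+1})\ge\frac g\ell\Big(g-\int_0^1\|\nabla f(y_t+s(y_{t+1}-y_t))-v_t\|\,ds\Big).$$

Summing over $t<\tau$, we obtain

$$S+\mathbb E_{t,U}Z\ge\frac\tau n+\frac{\|\nabla f(y_\tau)-v_\tau\|}g\ge\mathbf 1_{\{\text{no halving}\}}.\tag{19}$$

The last inequality is clear if $\tau=n$. If $\tau<n$ and there is no halving, it follows from $\|v_\tau\|\le g$ and $\|\nabla f(y_\tau)\|>2g$.

**Step 3: counting.** Let $k$ be the number of epochs until $G\le\epsilon$, truncated at a fixed integer. It is a bounded stopping time, and all sums below run over these epochs. At most $J=\lceil\log_2(G_0/\epsilon)\rceil$ of them are halvings. By (19),

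$$\mathbb Ek\le J+\mathbb E\sum S+\mathbb E\sum Z.$$

By the doubling rule, the scores that do not end a level sum to at most $k/2$. A score that ends a level satisfies

$$Z\le\Big(\frac{2\Lambda}\ell\Big)^2+\frac14\Big(\frac{\ell Z}{2\Lambda}\Big)^2.$$

Over all levels, the first terms sum to at most $6\Lambda^2/\ell_0^2$. By (18), the second terms have expected sum at most $\mathbb Ek/4$, even when summed over all epochs. Hence

$$\tfrac14\,\mathbb Ek\le J+\frac{6\Lambda^2}{\ell_0^2}+\mathbb E\sum S.\tag{20}$$

Split the epochs into segments on which both $\ell$ and $G$ are constant. A segment starts at its base point $x_b$, and its values of $S$ telescope to at most $16\ell(f(x_b)-f_*)/(nG^2)$. Each segment is the last one of its level or the last one with its value of $G$. The values of $G$ exceed $\epsilon$ and decrease by a factor of at least two, while the values of $\ell$ double.

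For (i), $f(x_b)-f_*=\Delta$, and the two geometric series give

$$\sum S\le\Big(\frac43+2\Big)\frac{16\ell_\infty\Delta}{n\epsilon^2}.$$

For (ii), $f(x_b)-f_*\le G^2/(2\mu)$, so

$$\sum S\le(J+2)\frac{8\ell_\infty}{n\mu}.$$

We substitute these bounds in (20), use $\mathbb E\ell_\infty\le88\Lambda$, and remove the truncation by monotone convergence. For (i), we also use $nJ=O(n\log2n+L\Delta/\epsilon^2)$, as in the proof of Theorem 1. ∎

**Remark 3.** Let $L_0=(\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2)^{1/2}/\|x-y\|$ for any pair of points at which this quotient is positive, and take $\ell_0=\sqrt nL_0$. Then $\Lambda\le2\sqrt n\bar L$. The leading term in (i) is $\sqrt n\bar L\Delta/\epsilon^2$, and the quality of $L_0$ affects only the additive term $n(\bar L/L_0)^2$.

## 5 Summary

The tuned complexities of smooth finite-sum minimization can be attained without the smoothness or growth constants, up to an absolute factor and an overhead independent of the accuracy. This holds for non-convex sums, for sums satisfying the PL inequality, and for strongly convex sums with or without convex components. Function values are unnecessary for the two non-convex rates. We have not determined whether they can be removed from the accelerated method, or whether non-uniform sampling probabilities can be learned at a similar cost.
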